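\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\title{Nearly Space-Optimal Streaming Estimation of Weighted Flow Time on a Fixed Number of Machines with Varying and Slightly Augmented Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jobs with release dates, processing times and weights are listed in a data stream in arbitrary order. They are to be scheduled, with preemption but without migration, on a fixed number of machines whose capacities vary over time in $[0,1]$. The objective is $\sum w_jF_j^k$, where $F_j$ is the flow time and $k>0$ is fixed. For $n$ jobs with polynomially bounded integer data and fixed $\epsilon>0$, we give a randomized one-pass algorithm that stores $n^{k/(k+1)}\log^{O(1)}n$ bits and queries the capacities afterwards. It returns a value that is at most $1+\epsilon$ times the optimum and can be achieved when every capacity is raised by $\epsilon$. For total weighted flow time the space is about $\sqrt n$. The exponent $k/(k+1)$ is optimal even for unit jobs, any constant ratio, any constant extra capacity and any constant number of passes. For $k\ge1$, linear space is necessary without extra capacity.
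\end{abstract}

\section{Introduction}

In 1980, Baker and Nuttle \cite{bn} asked how to sequence jobs on a resource whose supply changes with time. In 2016, Hall, Leung and Li \cite{hll} reached a similar model by studying teams that give part of their effort to routine duties.

In 2022, Fu, Huo and Zhao \cite{fhz} brought varying capacity into the data stream model. They considered a fixed number of machines whose capacities stay above a positive constant. They showed that a histogram of logarithmic size determines the minimum total completion time within a factor $1+\epsilon$.

In their problem every job is present at time zero. A temporary loss of capacity does most harm, however, when work keeps arriving and a queue forms. The natural measure is then the flow time, which is the time from the release of a job to its completion. Flow time depends on which jobs are released close to one another and close to a loss of capacity, and such jobs may be far apart in the stream. A histogram of processing times does not record this. In this paper we determine how much must be recorded.

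\subsection{Problem Definition}

There are $m$ machines and a set $N$ of at most $n$ jobs. Job $j$ has an integer release date $r_j\in[0,U]$, an integer processing time or \emph{size} $p_j\in[1,U]$, and an integer weight $w_j\in[1,U]$. The bounds $U\ge n\ge2$ are known. Machine $i$ performs work at rate $\alpha_i(t)\in[0,1]$, where $\alpha_i$ is piecewise constant and is zero for $t<0$. For an interval $I$ let $A_i(I)=\int_I\alpha_i$ and $A(I)=\sum_iA_i(I)$.

Each job is processed on one machine after its release, and may be interrupted and resumed there. If it completes at time $C_j$, its flow time is $F_j=C_j-r_j$. The cost of a schedule is $\sum_jw_jF_j^k$. A \emph{$\gamma$-schedule} is a schedule for the capacities $\alpha_i(t)+\gamma$, and $\OPT_\gamma$ is the least cost of a $\gamma$-schedule of $N$. We assume that $\OPT_0$ is finite.

The jobs are listed in an arbitrary order. After reading them, the algorithm may query values $A_i(I)$. The description of the capacities is not charged to its memory, and arithmetic on these values and on $k$th powers is taken to be exact. We denote the problem by $P_m,\alpha_i(t)\mid stream,r_j,pmtn\mid\sum w_jF_j^k$, with migration excluded throughout. The problem of \cite{fhz} is the case $r_j=0$, $w_j=1$, $k=1$ and $\alpha_i(t)\ge\alpha_0>0$, in which preemption does not help.

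\subsection{Literature Review}

We begin with the traditional data model. For preemptive weighted flow time on one machine, Chekuri and Khanna \cite{ck} gave a quasi-polynomial approximation scheme for polynomially bounded data, and Armbruster, Rohwedder and Wiese \cite{arw} gave a PTAS. The comparison of a slightly faster machine with the optimum is due to Kalyanasundaram and Pruhs \cite{kp}. With such extra speed, highest density first has a constant competitive ratio on one machine \cite{blmp}, and hierarchical dynamic programs give quasi-polynomial approximation algorithms on several machines \cite{ilmt}. These algorithms keep all jobs, or all waiting jobs, in memory.

Under the data stream model, Cormode and Vesel\'y \cite{cv} treated bin packing, makespan and vector scheduling. Besides \cite{fhz}, Fu, Huo and Zhao treated makespan under varying capacity \cite{fhz2} and makespan in sublinear time \cite{fhz3}. In \cite{fhz} they asked about other criteria, including maximum tardiness and the number of tardy jobs. We know of no earlier sublinear-space algorithm for flow time when the jobs are listed in arbitrary order.

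Several of our tools are borrowed. We use the shifting technique \cite{hm} and the rounding of flows by size classes \cite{ks}. Sampling cells at every scale is common in geometric streaming \cite{ind}, and our space bound has the form of the sampling bound for frequency moments \cite{ams}. Evaluating a deep recursion by a few nested rounds of sampling is the idea of multilevel Picard methods \cite{ehjk} and of the optimal stopping algorithm of Chen and Goldberg \cite{cg}.

\subsection{New Contribution}

For fixed $m$, $k>0$ and $\epsilon\in(0,1]$, Theorem~\ref{thm:main} gives a one-pass algorithm that stores $n^{k/(k+1)}\log^{O(1)}U$ bits and, with probability at least $0.9$, returns a value $V$ with
\[
\OPT_\epsilon\le V\le(1+\epsilon)\OPT_0 .
\]
The sketch is built without knowledge of the capacities. If all capacities are at least $\alpha_0$, the extra capacity is a speedup of at most $1+\epsilon/\alpha_0$. The algorithm returns a value and not a schedule. The exponent of the logarithm depends on $m,k,\epsilon$ and is large.

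Theorem~\ref{thm:lower} shows that the power of $n$ is optimal. It also shows that linear space is needed if $k\ge1$ and there is no extra capacity, and that one pass needs linear space on a single machine without preemption. Finally, it rules out sublinear-space multiplicative approximations, without extra capacity, for the two due date criteria proposed in \cite{fhz}.

\section{A Streaming Scheme for $P_m,\alpha_i(t)\mid stream,r_j,pmtn\mid\sum w_jF_j^k$}

The algorithm works in two stages.
\begin{itemize}[nosep]
\item[] \textbf{Stage 1:} Keep a random set of jobs, clustered around random times at every scale.
\item[] \textbf{Stage 2:} Use these jobs to estimate the value of a recursion on a tree of time intervals.
\end{itemize}

We fix constants in the order $\delta,\lambda,\nu,K,\zeta,\theta,g,B,R,d,C,c_0$. Each depends only on $m,k,\epsilon$ and is specified in Section~\ref{sec:two}, except for $c_0$, which is sufficiently large. Put
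\[
L=\lceil c_0\log_2U\rceil,\qquad \xi=L^{-5},\qquad q=L^{14},
\]
and let $\Lambda$ be the power of two in $[L^{12},2L^{12})$. Constants hidden in $O(\cdot)$ do not depend on $c_0$, so we may take $L$ to be as large as needed compared with them. Constants hidden in $O_m(\cdot)$ depend only on $m$. The \emph{density} of job $j$ is $\rho_j=w_j/p_j$, and $p(S)$ is the total size of a set $S$ of jobs. Let $Z=\sum_jw_jp_j^k$.

\subsection{Stage 1: Building the Sketch}

Each job receives an independent uniform label $\tau_j\in(0,1]$. A \emph{scale} is a power of two $x\in[1,2^L]$. The \emph{$x$-sample} consists of the jobs with $\tau_j\le\Lambda p_j/x$. Let $\hat p_x(S)$ be the sum of $\max(p_j,x/\Lambda)$ over the jobs of $S$ in the $x$-sample. Its expectation is $p(S)$.

Draw $t_0\in\{0,\dots,2^L-1\}$ and $a,a'\in\{0,\dots,B-1\}$ independently and uniformly.
\begin{itemize}[nosep]
\item A \emph{grid interval} has the form $t_0+[i2^e,(i+1)2^e)$ with $i,e\in\mathbb Z$.
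\item A \emph{node} is a grid interval with $-B\le e\le L$ and $e\equiv a\pmod B$. Under inclusion the nodes form trees of depth $O(L)$ in which every inner node has $2^B$ children.
\item A \emph{band} is a number $\beta=2^e$ with $|e|\le(k+1)L$ and $e\equiv a'\pmod B$.
\end{itemize}
For each round $t=1,\dots,d$, draw $q$ independent uniform offsets $o_{t,1},\dots,o_{t,q}\in[0,1)$. The \emph{round-$t$ probes} of a node $v=[s,s+|v|)$ are the points $s+o_{t,i}|v|$.

\begin{definition}
Let $\tilde Z$ be a guess for $Z$ and let $\beta$ be a band. Let $s_\beta$ be the largest power of two not exceeding $\xi\tilde Z/\beta$. Choose a uniform point in each grid interval of length $s_\beta$, pairwise independently. The set $\mathcal N_0^\beta$ consists of the nodes containing a chosen point. For $0\le t<d$, obtain $\mathcal N_{t+1}^\beta$ from $\mathcal N_t^\beta$ by adding every node that contains a round-$(d-t)$ probe of a child of a node in $\mathcal N_t^\beta$.
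\end{definition}

Each of these sets is closed under taking ancestors. Membership of a node can be decided in time $L^{O(1)}$ by examining its ancestors. Only $2^{O(L)}$ grid intervals ever matter, so each label, offset and hash seed needs $O(L)$ bits.

\medskip\noindent\textbf{Algorithm for building the sketch}
\begin{enumerate}[nosep]
\item Compute $Z$ during the pass. Run Steps 2 and 3 in parallel for all powers of two $\tilde Z\in[1,U^{k+2}]$.
\item Store job $j$ and its label if, for some band $\beta$ and scale $x$,
\begin{enumerate}[nosep,label=(K\arabic*)]
\item $j$ is in the $x$-sample,
\item $\rho_jx^k\ge\beta/C$, and
\item $r_j$ is within distance $Cx$ of a node of $\mathcal N_d^\beta$ of length at most $Cx$.
\end{enumerate}
\item Abandon a guess when its number of jobs exceeds $100$ times the bound of Lemma~\ref{lem:size}.
\item At the end, retain the sketch for the guess with $Z/2<\tilde Z\le Z$.
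\end{enumerate}

\begin{lemma}\label{lem:size}
The update time is $L^{O(1)}$. For the retained guess, the expected number of jobs satisfying the rule in Step 2 is at most $n^{k/(k+1)}L^{O(1)}$.
\end{lemma}
\begin{proof}
By closure under ancestors, (K3) need only be tested on the $O(1)$ nearby nodes of the largest permitted length. This gives the update time.

We have $\Pr[u\in\mathcal N_0^\beta]\le|u|/s_\beta$. A node that enters $\mathcal N^\beta_{t+1}$ does so because of a proper ancestor in $\mathcal N_t^\beta$. Each round has fresh offsets, so
\[
\Pr[u\in\mathcal N_{t+1}^\beta]\le\Pr[u\in\mathcal N_t^\beta]+\sum_{v\supsetneq u}\Pr[v\in\mathcal N_t^\beta]\,\frac{q2^B|u|}{|v|}.
\]
By induction, $\Pr[u\in\mathcal N_d^\beta]\le L^{O(1)}\beta|u|/Z$. When (K2) holds, (K3) therefore has probability at most $L^{O(1)}\min(1,\rho_jx^{k+1}/Z)$. It is independent of (K1). So for one band and one scale, job $j$ is stored with probability at most
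\[
L^{O(1)}\,\frac{p_j}{x}\left(\frac{\rho_jx^{k+1}}{Z}\right)^{1/(k+1)}=L^{O(1)}\left(\frac{w_jp_j^k}{Z}\right)^{1/(k+1)} .
\]
Sum over the $O(L^2)$ choices of band and scale, and then over the jobs using H\"older's inequality.
\end{proof}

A \emph{box} is a set of jobs obtained by restricting each of $r_j$, $p_j$ and $\rho_j$ to an interval.

\begin{lemma}\label{lem:sample}
With probability at least $0.99$, every scale $x$ and every box $S$ satisfy
$|\hat p_x(S)-p(S)|\le\xi\max(x,p(S))$.
\end{lemma}
\begin{proof}
The random terms of $\hat p_x(S)$ are independent and at most $x/\Lambda$, and their total variance is at most $p(S)x/\Lambda$. Bernstein's inequality bounds the failure probability by $2e^{-\xi^2\Lambda/3}\le2e^{-L^2/3}$. There are $2^{O(L)}$ choices of box and scale.
\end{proof}

From now on we fix labels for which this conclusion holds.

\subsection{Stage 2: Estimating the Optimum from the Sketch}\label{sec:two}

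We first give every job a time scale, called its horizon. We then show that a job may be rejected for a penalty determined by its horizon. This turns the problem into a packing problem, which we express as a recursion on the nodes and evaluate by sampling.

Let $\delta\le1/(16m)$ be a small power of two and let $\lambda=\delta^{-5}$. For an interval $I$, let $I^+$ be $I$ extended by $\delta|I|$ at each end, and let $cI$ be $I$ stretched by a factor $c$ about its center. We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Give each job on machine $i$ a \emph{window} $[r_j,r_j+G_j]$, and let $\gamma>0$. Some $\gamma$-schedule respects all windows if and only if, for every interval $I$, the jobs with windows inside $I$ have total size at most $A_i(I)+\gamma|I|$. This is Horn's criterion \cite{horn}, with time measured in units of work.
\item A finite family of intervals has a subfamily with the same union that covers no point more than twice.
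\end{enumerate}

\subsubsection*{Horizons}

A \emph{cell} is an unshifted interval $[i2^e,(i+1)2^e)$ with $i\in\mathbb Z$ and integer $e\ge0$.

\begin{definition}
The \emph{congestion} $\kappa(E)$ of a cell $E$ is the largest $\rho>0$ for which some half-open interval $I\subseteq3E$, with endpoints that are multiples of $\delta|E|$, satisfies
\[
\hat p_{|E|}\{j:r_j\in I,\ \rho_j\ge\rho\}>A(I)+3m\delta|E|.
\]
It is $0$ if there is no such $\rho$ or if $|E|>2^L$. For a cell $D$ let
\[
\mu(D)=\max\{\kappa(E)|E|^k: E\text{ a cell with }D\subseteq\lambda E\}.
\]
Let $D_j$ be the smallest cell containing $r_j$ with $\rho_j|D_j|^k>\mu(D_j)$. The \emph{horizon} of $j$ is $h_j=|D_j|$.
\end{definition}

By Lemma~\ref{lem:sample}, if $\kappa(E)>0$ then some $I\subseteq3E$ has
\begin{equation}\label{eq:witness}
p\{j:r_j\in I,\ \rho_j\ge\kappa(E)\}>A(I)+2m\delta|E|.
\end{equation}
Thus $\kappa(E)=0$ when $|E|\ge U^2/\delta$. It follows that $D_j$ exists and $h_j=O(U^2)$. Enlarging $D$ cannot increase $\mu(D)$, so the inequality defining $D_j$ also holds for all cells containing $D_j$. Let $D_j^-$ be the half of $D_j$ that contains $r_j$.

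\begin{lemma}\label{lem:hor}
The following hold.
\begin{enumerate}[nosep,label=(\arabic*)]
\item For every cell $E$ and interval $I\subseteq3E$, $\ p\{j:r_j\in I,\rho_j>\kappa(E)\}\le A(I)+6m\delta|E|$.
\item If $D_j\subseteq\lambda E$ and $h_j\le|E|$, then $\rho_j>\kappa(E)$.
\item $p_j<h_j$ for every job, and $p\{j:D_j\subseteq I\}\le2m|I|$ for every interval $I$.
\item $\sum_jw_jh_j^k=O(\OPT_0)$, with a constant depending only on $m,k,\delta$.
\item $\sum_D\mu(D)|D|=O(L^2)\sum_jw_jh_j^k$, where $D$ ranges over all cells.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This is trivial if $|E|>2^L$. Otherwise round $I$ outward to multiples of $\delta|E|$, which adds at most $2m\delta|E|$ to $A(I)$. Apply the definition of $\kappa$. By Lemma~\ref{lem:sample}, the sampling error is at most $m\delta|E|$.

(2) We have $\rho_j|E|^k\ge\rho_jh_j^k>\mu(D_j)\ge\kappa(E)|E|^k$.

(3) Parts (1) and (2) with $E=D_j$ and $I=\{r_j\}$ give $p_j\le6m\delta h_j<h_j$. With $I=E$ they give the second claim for cells. For a general interval, sum over the maximal cells $D_j$ inside it. In particular $h_j\ge2$, so $D_j^-$ is a cell, and the minimality of $D_j$ gives
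\begin{equation}\label{eq:minus}
\rho_jh_j^k\le2^k\mu(D_j^-).
\end{equation}

(4) Let $\Phi=\sum_E\kappa(E)|E|^{k+1}$ and take an optimal $0$-schedule. Among the jobs counted in \eqref{eq:witness}, those with $F_j<\delta|E|$ have size at most $A(I)+m\delta|E|$. The others therefore have weight at least $\delta\kappa(E)|E|$. A point lies in $3E$ for three cells of each length, so
\[
\Phi\le\frac1\delta\sum_jw_j\sum_{E:\ r_j\in3E,\ |E|\le F_j/\delta}|E|^k=O(\OPT_0).
\]
If $D_j^-\subseteq\lambda E$ then $D_j\subseteq3\lambda E$. By \eqref{eq:minus} and (3),
\[
\sum_jw_jh_j^k\le2^k\sum_E\kappa(E)|E|^k\,p\{j:D_j\subseteq3\lambda E\}\le2^k\cdot6m\lambda\Phi .
\]

(5) The cells of one length inside $\lambda E$ have total length at most $\lambda|E|$, so the left side is $O(L)\Phi$. Every job counted in \eqref{eq:witness} has $\rho_jh_j^k\ge\kappa(E)|E|^k$. This is clear if $h_j>|E|$, and otherwise it follows from $D_j\subseteq3E$. Hence $\delta\kappa(E)|E|^{k+1}\le\sum_{j:r_j\in3E}w_jh_j^k$. Summing over $E$ gives $\Phi=O(L)\sum_jw_jh_j^k$.
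\end{proof}

\subsubsection*{Rejecting jobs}

Let $\nu$ be a power of two with $\nu^k\ge4m\lambda^{k+2}+\delta^{-3k}$, and put $H_j=\nu h_j$. The \emph{penalty} of job $j$ is $w_jH_j^k$. The next lemma shows that the penalty pays both for the job and for the delay it causes to others.

\begin{lemma}\label{lem:repair}
Let $X\subseteq N$, and suppose that a $5\delta$-schedule of $N\setminus X$ has flow times $F_j$. Then $N$ has an $O_m(\delta)$-schedule of cost at most $\sum_{j\notin X}w_jF_j^k+\sum_{j\in X}w_jH_j^k$.
\end{lemma}
\begin{proof}
\emph{Step 1: new windows.} Call a cell $E$ \emph{dirty} if $p\{x\in X:D_x\subseteq\lambda E\}\ge|E|/\lambda$. For $j\notin X$, let $E_j$ be a longest dirty cell with $[r_j,r_j+F_j]\subseteq\lambda E_j$ and $\rho_j\le\kappa(E_j)$. Put $G_j=\max(F_j,\lambda|E_j|)$, or $G_j=F_j$ if there is no such cell. For $j\in X$ put $G_j=h_j/\delta^3$. Let $W_j=[r_j,r_j+G_j]$.

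Fix $y>0$ and consider the intervals $\lambda E$ with $E$ dirty and $\kappa(E)|E|^k>y$. Every job $x$ with $D_x$ inside one of them has $\rho_xh_x^k>y$. By (F2), their union has length at most $2\lambda^2p\{x\in X:\rho_xh_x^k>y\}$. The given schedule processes all jobs with $\kappa(E_j)|E_j|^k>y$ inside this union, at total rate at most $2m$. Integrating over $y$ gives
\[
\sum_jw_j(\lambda|E_j|)^k\le\lambda^k\sum_jp_j\kappa(E_j)|E_j|^k\le4m\lambda^{k+2}\sum_{x\in X}w_xh_x^k .
\]
By the choice of $\nu$, any schedule respecting the windows $W_j$ has the claimed cost.

\emph{Step 2: a fractional schedule.} Call $j$ \emph{loose} if $G_j\ge p_j/\delta^3$ and \emph{tight} otherwise. All jobs of $X$ are loose. Tight jobs keep their machines. For now, the work of a loose job may be divided arbitrarily among the machines within its window.

For a set $S$ of jobs, let $T$ be the union of the windows of its loose jobs. Let $T_i$ be the union of $T$ and the windows of its tight jobs on machine $i$. By the max-flow min-cut theorem, a fractional $O_m(\delta)$-schedule exists if every $S$ satisfies
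\begin{equation}\label{eq:hall}
p(S)\le\sum_i\bigl(A_i(T_i)+O_m(\delta)|T_i|\bigr).
\end{equation}
Call a component $I$ of $T$ \emph{heavy} if the jobs of $S\cap X$ with windows in $I$ have size greater than $\delta|I|$. Let $Y$ be the union of the heavy components.

For a heavy $I$, choose a cell $E$ that meets $I$ with $|I^+|\le|E|<2|I^+|$. Then $I^+\subseteq3E$. Every $x\in X$ with $W_x\subseteq I^+$ has $h_x\le|E|$ and $D_x\subseteq3E$. So $E$ is dirty, and $\rho_x>\kappa(E)$ by Lemma~\ref{lem:hor}(2). Every $j\notin X$ with $W_j\subseteq I^+$ also has $\rho_j>\kappa(E)$, since otherwise $G_j\ge\lambda|E|>|I^+|$. By Lemma~\ref{lem:hor}(1), the jobs with a window inside $I^+$ for some heavy $I$ have total size at most $A(Y)+O_m(\delta)|Y|$. Remove them from $S$. The remaining jobs of $S\cap X$ have size at most $\delta|T|$.

The remaining loose jobs have windows disjoint from $Y$. We claim that every remaining tight job $j$ has $|W_j\cap Y|\le\delta|W_j|$. Suppose not. Each heavy $I$ meeting $W_j$ has $|I|<|W_j|/\delta$, because $W_j\not\subseteq I^+$. Together these components contain windows of jobs $x\in X$ of total size greater than $\delta^2|W_j|\ge\delta^2p_j/2$. Their cells $D_x$ lie within distance $3|W_j|/\delta<3p_j/\delta^4$ of $r_j$.

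Let $E\ni r_j$ be the cell with $p_j/2<|E|\le p_j$. Then $\lambda E$ contains $W_j$ and all these cells $D_x$, so $E$ is dirty. Also $\rho_j\le\kappa(E)$, by Lemma~\ref{lem:hor}(1) with $I=\{r_j\}$. Hence $G_j\ge\lambda|E|\ge p_j/\delta^3$. This contradicts tightness and proves the claim.

On machine $i$, the given schedule processes the remaining jobs of $S\setminus X$ inside $T_i$. Their work outside $Y$ is at most $A_i(T_i\setminus Y)+5\delta|T_i|$. By the claim and (F2), their work inside $Y$ is at most $4\delta|T_i|$. Since $Y\subseteq T\subseteq T_i$, these bounds add up to \eqref{eq:hall}.

\emph{Step 3: one machine per job.} For a loose job let $\ell_j$ be the power of two in $(\delta G_j/2,\delta G_j]$, so that $p_j\le2\delta^2\ell_j$. Group the loose jobs by their sizes rounded up to powers of $1+\delta$. In one group, send a unit of flow from each job $j$ to the pairs (machine, cell of length $\ell_j$), in proportion to its work there. Continue the flow through the larger cells of the same machine to a sink. By the integrality of flows, each job can be assigned to one pair that it used, so that the flow through every pair is at most the ceiling of its old value.

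Only groups of rounded size at most $4\delta^2|E|$ have flow through a cell $E$, and these rounded sizes sum to at most $8\delta|E|$. So on each machine, the size assigned to subcells of $E$ exceeds the loose work done in $E$ by at most $O_m(\delta)|E|$.

Consider the jobs now on machine $i$ with windows inside an interval $I$. The cells of the loose ones lie in $I^+$. Sum the last bound over the maximal such cells and add the tight jobs. The total is at most the fractional work on machine $i$ in $I^+$ plus $O_m(\delta)|I|$, which is at most $A_i(I)+O_m(\delta)|I|$. Now apply (F1).
\end{proof}

Fix $\delta$ so that every extra capacity used in this proof is at most $\epsilon$. Let $\Psi=\sum_jw_jH_j^k$. By Lemma~\ref{lem:hor}, $Z\le\Psi\le K\cdot\OPT_0$ for a constant $K\ge1$. The \emph{profit} of a scheduled job is $w_j(H_j^k-F_j^k)$. Let $P(\gamma)$ be the greatest total profit of a $\gamma$-schedule of a subset of $N$. Then
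\begin{equation}\label{eq:sandwich}
\OPT_\epsilon\le\Psi-P(5\delta),\qquad \Psi-P(0)\le\OPT_0 .
\end{equation}
Put $\zeta=\epsilon/(40K)$. It remains to estimate $\Psi$ and the profit within a few multiples of $\zeta\Psi$.

\subsubsection*{Local plans}

Let $\theta\le1$ be a power of two such that $|y^k-z^k|\le\zeta$ whenever $y,z\in[0,1]$ and $|y-z|\le\theta$. Choose integers $g$ and $B$ with
\[
2^g\ge\frac{27m^2}{\delta^3\theta\zeta},\qquad B\ge\frac{200}{\zeta}\Bigl(3g+\log_2\frac1{\delta\theta}\Bigr).
\]
Let $\omega_j=\rho_jH_j^k$ be the penalty per unit of size. A pair $(v,\beta)$ of a node and a band \emph{owns} job $j$ if
\begin{equation}\label{eq:own}
2^gH_j\le|v|\le2^{B-g}\delta\theta H_j,\qquad [r_j-H_j,r_j+H_j]\subseteq v,\qquad 2^{g-B}\beta<\omega_j\le\beta .
\end{equation}
A job has at most one owner, and then $D_j\subseteq v$. The horizons do not depend on $t_0,a,a'$. So a job has no owner with probability at most $(3g+\log_2\frac1{\delta\theta})/B+3\cdot2^{-g}\le\zeta/100$. With probability at least $0.99$, the jobs without an owner have total penalty at most $\zeta\Psi$. We assume this from now on.

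For a job owned by $(v,\beta)$, let $\bar\omega_j$ be $\omega_j$ rounded down to a multiple of $\zeta2^{-B}\beta$. Then $\bar\omega_j\ge(1-\zeta)\omega_j\ge2^{-B}\beta$. Divide the owned jobs into \emph{classes} according to $\bar\omega_j$, the cell $D_j^-$, and the child of $v$ containing $r_j$. A pair has $O(1)$ classes, and each class is a box.

\begin{definition}
The \emph{model jobs} of $(v,\beta)$ are its owned jobs in the $|v|$-sample, with sizes $\max(p_j,|v|/\Lambda)$ rounded up to multiples of $|v|/\Lambda^2$.

A \emph{plan} for the owned jobs, or for the model jobs, gives each job an \emph{option}. An option is either rejection, or a machine and a value $F\in\{\theta H_j,2\theta H_j,\dots,H_j\}$. The plan also divides the size of each accepted job among the children of $v$ that meet its window $[r_j,r_j+F]$. An accepted job earns $\bar\omega_j(1-(F/H_j)^k)$ per unit of size. We write a plan as $(\phi,x)$, where $\phi$ is its profit and $x_u\in\mathbb R^m$ lists the loads it places on the machines in child $u$.
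\end{definition}

Let $\Psi^\circ$ be the sum of size times $\bar\omega_j$ over all model jobs.

\begin{lemma}\label{lem:model}
Plans for owned jobs can be converted into plans for model jobs, and conversely, with the following effect. The total profit over all pairs changes by at most $\zeta\Psi$. In each band, the load placed on a machine in a node $u$ by its parent and by the nodes inside $u$ changes by at most $\delta|u|$.

Moreover, $|\Psi^\circ-\Psi|\le3\zeta\Psi$, and in each band the model jobs of the nodes inside $v$ have total size at most $3m|v|$.
\end{lemma}
\begin{proof}
Consider one class of $(v,\beta)$. Its total size is at most $2m|v|$ by Lemma~\ref{lem:hor}(3). Jobs with $p_j\ge|v|/\Lambda$ occur on both sides, with sizes within a factor $1+1/\Lambda$, and keep their options. The other jobs have size at most $\xi|v|$ on either side, and their totals differ by $O(\xi)|v|$ by Lemma~\ref{lem:sample}. Lay them end to end on each side, grouping the given side by option. Cut the other side as near as possible to the group boundaries.

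The size in each class and option changes by $O(\xi)|v|$. Jobs of the same class and option may use the same children, so we divide their size in the same proportions as before, or arbitrarily if it was zero. The loads change by $O(\xi)|v|$ and the profit by $O(\xi)\beta|v|$. There are $O(L)$ levels, which gives the claims on loads and total size.

If $(v,\beta)$ owns $j$, then $\beta|v|=O(\mu(D_j^-)|D_j^-|)$ by \eqref{eq:minus} and \eqref{eq:own}. The cell $D_j^-$ determines $v$, and the bands form a geometric sequence. By Lemma~\ref{lem:hor}(5), the sum of $\beta|v|$ over the pairs that own a job is $O(L^2)\Psi$. The total change in profit is therefore $O(\xi L^2)\Psi\le\zeta\Psi$. The same bound applies to penalties. Unowned jobs and the rounding of $\omega_j$ contribute at most $\zeta\Psi$ each to $|\Psi^\circ-\Psi|$.
\end{proof}

\subsubsection*{A recursion on the nodes}

We treat each band separately and omit it from the notation. Let $M_v$ be the total size of the model jobs of $v$, and put
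\[
\pi_v=\min\Bigl(1,\frac{2^BM_v}{\delta|v|}\Bigr).
\]
Since $\bar\omega_j\ge2^{-B}\beta$,
\begin{equation}\label{eq:mass}
\sum_{(v,\beta)}\beta M_v\le2^B\Psi^\circ,\qquad \sum_{(v,\beta)}\beta\pi_v|v|\le4^B\Psi^\circ/\delta .
\end{equation}
Let $R=6m4^B/(\delta\zeta)$, and call $v$ \emph{overfull} if $\sum_{w\supseteq v}\pi_w>R$. By Markov's inequality, the overfull nodes of a band cover a length of at most $\sum_w\pi_w|w|/R$. By Lemma~\ref{lem:model} and \eqref{eq:mass}, their model jobs can earn at most $\zeta\Psi$ over all bands. Delete these jobs and reset $\pi_v=0$ at overfull nodes, leaving $M_v$ and $\Psi^\circ$ unchanged. Now $\pi$ sums to at most $R$ along every path from a root to a leaf.

Let $c_u=(A_i(u)+2\delta|u|)_{i\le m}$. We define polytopes $\mathcal K_v$ of pairs (profit, load vector). At a leaf, $\mathcal K_v=\{0\}$. Otherwise, with $u$ ranging over the children of $v$,
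\begin{align*}
\mathcal K_v&=(1-\pi_v)\sum_u\mathcal K_u+\operatorname{conv}\mathcal T_v,\\
\mathcal T_v&=\Bigl\{\bigl(\phi,\textstyle\sum_ux_u\bigr)+\pi_v\sum_u(\phi_u,y_u)\ :\ (\phi_u,y_u)\in\mathcal K_u\text{ and }x_u+\pi_vy_u\le\pi_vc_u\text{ for all }u\Bigr\},
\end{align*}
where $(\phi,x)$ ranges over the plans for the model jobs of $v$. By induction, $0\in\mathcal K_v$, and every load vector $y$ in $\mathcal K_v$ satisfies $0\le y\le c_v$. The purpose of this definition is that a node with little work interacts with only a fraction $\pi_v$ of what lies below it.

Let $P^\circ$ be the sum, over all bands and roots $v$, of the greatest profit in $\mathcal K_v$.

\begin{lemma}\label{lem:relax}
$P(0)-5\zeta\Psi\le P^\circ\le P(5\delta)+3\zeta\Psi$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Take a $0$-schedule of profit $P(0)$. Its jobs have $F_j\le H_j$. Reject the unowned jobs, round each flow time up to a multiple of $\theta H_j$, and replace $\omega_j$ by $\bar\omega_j$. Dividing each job among the children as the schedule does gives plans. Convert them to model jobs and empty the overfull nodes. Each of these five changes loses at most $\zeta\Psi$.

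Let $(\phi_v,y_v)$ be the total profit and load of the plans of the nodes inside $v$, in one band. For each child $u$ of $v$, the plan of $v$ has $(x_u+y_u)_i\le A_i(u)+\delta|u|$. If $\pi_v<1$, then also $(x_u)_i\le\pi_v\delta|u|$. In both cases $x_u+\pi_vy_u\le\pi_vc_u$. By induction, $(\phi_v,y_v)\in\mathcal K_v$.

\emph{Upper bound within one band.} Give each root a point of greatest profit as its \emph{target}, and proceed downward. Write the target of $v$ as $(1-\pi_v)\sum_u(\phi'_u,y'_u)$, with $(\phi'_u,y'_u)\in\mathcal K_u$, plus the mean of a random point of $\mathcal T_v$. Draw this point, adopt its plan $(\phi,x)$, and give child $u$ the target
\[
(1-\pi_v)(\phi'_u,y'_u)+\pi_v(\phi_u,y_u)\in\mathcal K_u .
\]
The children then proceed independently. The expected total profit and load of each subtree equal its target. Also, $x_u$ plus the target load of $u$ is at most $c_u$. Convert the adopted plans to owned jobs.

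The \emph{segments} of an accepted job $j$ of $v$ are the grid intervals of length $\delta\theta H_j$ that meet its window. There are at most $3/(\delta\theta)$ of them, and each is a union of at least $2^g$ children of $v$. Let $i$ be the machine of $j$. Discard $j$ if, in one of its segments $E$, the load placed on machine $i$ by $v$ and its descendants exceeds $A_i(E)+4\delta|E|$.

Condition on the draws at $v$ and above. The model load in $E$ has mean at most $A_i(E)+2\delta|E|$. Its random part is a sum of independent terms in $[0,3m|u|]$, one for each child $u\subseteq E$, so its variance is at most $9m^22^{-g}|E|^2$. The conversion adds at most $\delta|E|$. By Chebyshev's inequality, $j$ is discarded with probability at most $27m^22^{-g}/(\delta^3\theta)\le\zeta$. Hence in some outcome the surviving jobs of all bands earn at least $P^\circ-2\zeta\Psi$.

Consider the survivors of one band on machine $i$ with windows inside an interval $I$. Their segments lie in $I^+$. If a maximal one, $E$, belongs to a job of $v$, then every segment inside $E$ belongs to a job of $v$ or of a descendant. So these survivors place at most $A_i(E)+4\delta|E|$ in $E$. Summing over the maximal segments, their total size is at most
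\begin{equation}\label{eq:band}
A_i(I^+)+4\delta|I^+|.
\end{equation}
Since $|I^+|=(1+2\delta)|I|$, this is at most $A_i(I)+7\delta|I|$. By (F1), each band has a $7\delta$-schedule respecting its windows.

\emph{Merging the bands.} Let $S_\beta$ be the total size of the survivors in bands above $\beta$. Call an interval $I$ \emph{crowded} for $\beta$ if the schedules of those bands together do more than $\delta|I|$ work in $I$. Discard each job of band $\beta$ whose window lies in such an interval. Choose one crowded interval for each discarded job. By (F2), their union has length at most $2S_\beta/\delta$, so the discarded jobs of the band have size at most $4mS_\beta/\delta$. By \eqref{eq:own}, the bands below that of a job $j$ sum to at most $2^{1-g}\omega_j$. The total loss is thus at most $8m2^{-g}\Psi/\delta\le\zeta\Psi$.

Among the remaining jobs on machine $i$ with windows inside $I$, let $\beta$ be the lowest band. Then $I$ is not crowded for $\beta$, so the higher bands add at most $\delta|I|$. By (F1) there is an $8\delta$-schedule of profit at least $P^\circ-3\zeta\Psi$.

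To reach $5\delta$, we use the slack in these estimates. The conversion in Lemma~\ref{lem:model} changes loads by only $O(L\xi)|u|\le\delta|u|/8$. Run the same argument with segments of length $\delta\theta H_j/8$, discarding threshold $A_i(E)+3\delta|E|$, and the same rule for crowded intervals. A job then has at most $9/(\delta\theta)$ segments, each made of at least $2^{g-3}$ children. It is discarded with probability at most $900m^22^{-g}/(\delta^3\theta)$, and we take $g$ large enough for this to be at most $\zeta$. The bound \eqref{eq:band} becomes $A_i(I)+\delta|I|/4+3\delta(1+\delta/4)|I|\le A_i(I)+4\delta|I|$. Merging adds $\delta$, which gives a $5\delta$-schedule with the same bound on profit.
\end{proof}

\subsubsection*{Evaluating the recursion}

For a price vector $z\ge0$ let $f_v(z)=\max\{\phi-z\cdot y:(\phi,y)\in\mathcal K_v\}$. Let $\Delta_v=f_v-\sum_uf_u$, with $\Delta_v=0$ at leaves. Then
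\[
f_v=\sum_{w\subseteq v}\Delta_w,\qquad P^\circ=\sum_{(v,\beta)}\Delta_v(0).
\]

\begin{lemma}\label{lem:formula}
For $z\in[0,\beta]^m$ we have $0\le\Delta_v(z)\le\beta M_v$ and
\begin{equation}\label{eq:delta}
\Delta_v(z)=\max_{(\phi,x)}\Bigl\{\phi-z\cdot\sum_ux_u+\sum_u\min_{z'}\bigl[\pi_v\bigl(f_u(z')-f_u(z)\bigr)+(z'-z)\cdot(\pi_vc_u-x_u)\bigr]\Bigr\}.
\end{equation}
The maximum is over model plans with $x_u\le\pi_vc_u$ for all $u$. Each minimum is over $z'\in[0,\beta]^m$ with $z'\ge z$.
\end{lemma}
\begin{proof}
If $\pi_v=0$, both sides vanish. Otherwise fix a plan. By linear programming duality,
\[
\max\{\phi_u-z\cdot y_u:(\phi_u,y_u)\in\mathcal K_u,\ y_u\le c_u-x_u/\pi_v\}=\min_{z'\ge z}\bigl[f_u(z')+(z'-z)\cdot(c_u-x_u/\pi_v)\bigr].
\]
By induction on the definition of $\mathcal K_u$, rejecting all jobs on machine $i$ turns any point of $\mathcal K_u$ into another one. It sets $y_i$ to zero, keeps the other loads, and loses profit at most $\beta y_i$. So lowering a price above $\beta$ to $\beta$ leaves $f_u$ unchanged, and the minimum may be restricted to $[0,\beta]^m$. Substitution into the definition of $\mathcal K_v$ gives \eqref{eq:delta}.

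Taking $z'=z$ gives the upper bound. The plan that rejects everything imposes no constraint on the points of $\mathcal K_u$, which gives the lower bound.
\end{proof}

The trees have depth of order $L$, so we cannot afford to sample several children at every level. We use a constant number of rounds instead. Restrict $z$ and $z'$ to the $L^{O(1)}$ vectors in $[0,\beta]^m$ whose coordinates are multiples of $\xi\beta$. Put $f_v^0=0$. Let $\Delta_v^t$ be the right side of \eqref{eq:delta} with $f_u^t$ in place of $f_u$, replaced by $0$ if it is negative. Then $0\le\Delta^t_v\le\beta M_v$. Put
\begin{equation}\label{eq:picard}
f_v^{t+1}(z)=\frac{|v|}{q}\sum_{s}\ \sum_{w:\ s\in w\subseteq v}\frac{\Delta_w^t(z)}{|w|},
\end{equation}
where $s$ ranges over the round-$(t+1)$ probes of $v$.

\begin{lemma}\label{lem:picard}
For a sufficiently large constant $d$, with probability at least $0.99$,
\[
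\sum_{(v,\beta)}|\Delta_v^d(0)-\Delta_v(0)|\le\zeta\Psi .
\]
\end{lemma}
\begin{proof}
Given the earlier rounds, the $q$ inner sums in \eqref{eq:picard} are independent and lie in $[0,O(L)\beta]$. By Hoeffding's inequality, $f^{t+1}_v(z)$ is within $\xi\beta|v|$ of $\sum_{w\subseteq v}\Delta_w^t(z)$, except with probability $e^{-\Omega(L^2)}$. Only nodes containing a release date matter. A union bound makes this hold for all nodes, bands, prices and rounds.

Let $e_v^t$ be the largest value of $|f_v^t-f_v|$ at the restricted prices. The function $f_u$ is $2m|u|$-Lipschitz in the maximum norm. So restricting $z'$ changes \eqref{eq:delta} by $O(\xi)\pi_v\beta|v|$, and
\begin{equation}\label{eq:lip}
|\Delta_w^t-\Delta_w|\le\pi_w\Bigl(2\sum_{u\text{ child of }w}e_u^t+O(\xi)\beta|w|\Bigr).
\end{equation}
Let $\sigma_v=\sum_{w\supsetneq v}\pi_w\le R$. Let $\eta_t$ be the least number such that $e_v^t\le\eta_t\beta|v|\exp(4(R-\sigma_v))$ for all pairs. Then $\eta_0\le3m$. A child of $w$ has $\sigma$-value $\sigma_w+\pi_w$, and along any path descending from $v$,
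\[
\sum_w\pi_w\exp\bigl(4(R-\sigma_w-\pi_w)\bigr)\le\int_{\sigma_v}^\infty\exp(4(R-s))\,ds=\tfrac14\exp(4(R-\sigma_v)).
\]
Sum \eqref{eq:lip} over $w\subseteq v$, and average this inequality over the paths from $v$ to its leaves. We obtain $\eta_{t+1}\le\eta_t/2+O(\xi)$, and so $\eta_d\le3m2^{-d}+O(\xi)$. By \eqref{eq:lip} and \eqref{eq:mass}, the sum in the lemma is at most
$\bigl(2\exp(4R)\eta_d+O(\xi)\bigr)4^B\Psi^\circ/\delta$.
This is at most $\zeta\Psi$ when $d$, and then $L$, are large.
\end{proof}

\noindent\textbf{Algorithm for estimating the optimum}
\begin{enumerate}[nosep]
\item List the pairs $(v,\beta)$ such that $v\in\mathcal N_0^\beta$ and $v$ contains the release date of a stored job.
\item For each listed pair, compute its contribution to $\Psi^\circ$, and compute $\Delta_v^d(0)$ from \eqref{eq:delta} and \eqref{eq:picard}.
\item Divide both numbers by $\min(1,|v|/s_\beta)$. Sum over the listed pairs to obtain $\hat\Psi$ and $\hat P$, respectively.
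\item Return $V=(1+10\zeta)\hat\Psi-\hat P$.
\end{enumerate}

\begin{lemma}\label{lem:enough}
If $C$ is sufficiently large, the sketch and the capacity queries determine the model jobs of every pair $(v,\beta)$ with $v\in\mathcal N_d^\beta$. The algorithm runs in time polynomial in $n$ and $L$, and keeps $L^{O(1)}$ numbers besides the sketch.
\end{lemma}
\begin{proof}
A model job of such a pair has $\rho_j|v|^k\ge\omega_j>2^{-B}\beta$, so it is stored with $x=|v|$. We must also decide whether a stored job $j$ is owned by the pair. For each value $h\ge2$ of the horizon for which \eqref{eq:own} would hold, it suffices to compare $\rho_j|D|^k$ with $\mu(D)$ for the cells $D\ni r_j$ of lengths $h$ and $h/2$. These cells have $|D|=\Theta(|v|)$ and $\rho_j|D|^k=\Theta(\beta)$.

The comparison asks, for $O(L)$ cells $E$ with $D\subseteq\lambda E$, whether $\kappa(E)\ge\rho_j|D|^k/|E|^k$. The answer depends only on the capacities and on the jobs of the $|E|$-sample that are released in $3E$ and have at least this density. These jobs satisfy (K1) and (K2) with $x=|E|$. They satisfy (K3) because $|v|=O(|E|)$ and $3E$ is within distance $O(|E|)$ of $v$. So they are all stored.

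For $v\in\mathcal N_0^\beta$, the evaluation of $\Delta_v^d$ visits $L^{O(1)}$ nodes, all in $\mathcal N_d^\beta$. Their ancestors are in $\mathcal N_d^\beta$ too, so overfull nodes can be recognized. In a model plan, the sizes in the $O(1)$ classes and options are multiples of $|v|/\Lambda^2$ and are at most $3m|v|$. Dynamic programming lists the $L^{O(1)}$ possible vectors of these sizes. For each vector, the best division among the children in \eqref{eq:delta} is a linear program with $O(1)$ variables. The pairs of Step 1 can be generated one at a time by scanning the sketch.
\end{proof}

We now combine the two stages.

\begin{theorem}\label{thm:main}
Fix $m\ge1$, $k>0$ and $\epsilon\in(0,1]$. For $P_m,\alpha_i(t)\mid stream,r_j,pmtn\mid\sum w_jF_j^k$ without migration, there is a randomized one-pass algorithm with the following properties.
\begin{enumerate}[nosep]
\item During the pass it stores $n^{k/(k+1)}\log^{O(1)}U$ bits, spends $\log^{O(1)}U$ time per job, and does not access the capacities.
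\item After the pass it runs in time polynomial in $n$ and $\log U$, using queries to the capacities.
\item For any fixed jobs and capacities, with probability at least $0.9$ its output satisfies
$\OPT_\epsilon\le V\le(1+\epsilon)\OPT_0$.
\end{enumerate}
The hidden constants depend on $m$, $k$ and $\epsilon$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:size} and~\ref{lem:enough} give the resource bounds. The retained guess is abandoned with probability at most $0.01$. We analyze the estimates as if it were never abandoned.

Condition on all random choices except the points defining the sets $\mathcal N_0^\beta$. A node lies in $\mathcal N_0^\beta$ with probability exactly $\min(1,|v|/s_\beta)$. So $\hat\Psi$ and $\hat P$ have means $\Psi^\circ$ and $\sum\Delta_v^d(0)$. Before the division in Step 3, each term is at most $\beta M_v\le3m\beta|v|$.

For one band and one node length, any two membership events are independent or disjoint. By \eqref{eq:mass}, the variance of this part of either sum is at most
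$3m\beta s_\beta\sum_v\beta M_v=O(\xi Z\Psi)=O(\xi\Psi^2)$.
There are $O(L^2)$ parts, so each sum has standard deviation $O(L^2\sqrt\xi)\Psi=O(L^{-1/2})\Psi$. With probability at least $0.99$, both sums are within $\zeta\Psi$ of their means.

We have excluded five events, each of probability at most $0.01$. Outside them, Lemmas~\ref{lem:model}, \ref{lem:relax} and~\ref{lem:picard} give
\[
|\hat\Psi-\Psi|\le4\zeta\Psi,\qquad P(0)-7\zeta\Psi\le\hat P\le P(5\delta)+5\zeta\Psi .
\]
Since $\zeta\le1/40$, it follows that $\Psi-P(5\delta)\le V\le\Psi-P(0)+22\zeta\Psi$. The theorem follows from \eqref{eq:sandwich} and $\Psi\le K\cdot\OPT_0$.
\end{proof}

\section{Space Lower Bounds}

We use two results from communication complexity. In \emph{$t$-party disjointness}, $t$ players hold subsets of a universe of size $Q$. The sets are either pairwise disjoint, or pairwise disjoint apart from one element common to all. Distinguishing the two cases with probability $2/3$ takes $\Omega(Q/t^2)$ bits of communication \cite{bjks}. In \emph{indexing}, Alice holds a subset and sends one message to Bob, who must decide whether his element is in it. This takes $\Omega(Q)$ bits \cite{knr}. Players can simulate a streaming algorithm by inserting their jobs in turn and passing on its memory.

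\begin{theorem}\label{thm:lower}
Fix $m\ge1$, $k>0$, $c\ge1$ and $\gamma\ge0$. The following bounds hold for randomized $\ell$-pass algorithms with success probability $2/3$, even when all capacities equal $1$ and $U=n^{O(1)}$.
\begin{enumerate}[nosep,label=(\arabic*)]
\item Returning $V$ with $\OPT_\gamma\le V\le c\cdot\OPT_0$ needs $\Omega(n^{k/(k+1)}/\ell)$ bits, even if $p_j=w_j=1$.
\item If $k\ge1$ and $\gamma=0$, this task needs $\Omega(n/\ell)$ bits, even if $p_j=w_j=1$.
\item If $m=\ell=1$ and preemption is forbidden, this task needs $\Omega(n)$ bits for weighted jobs.
\item For unit jobs with due dates and $r_j=0$, deciding whether all jobs can be on time needs $\Omega(n/\ell)$ bits. So does approximating maximum tardiness or the number of tardy jobs within any factor, without extra capacity.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the universe be $\{0,\dots,Q-1\}$. A \emph{batch} consists of $m$ jobs of size and weight $1$.

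(1) Take $t=\lceil2(1+\gamma)\rceil+1$ players and $x=\lceil(2cQ)^{1/k}\rceil$. For each element $e$ that it holds, a player inserts a batch at every integer time in $[ex,(e+1)x)$. If the sets are disjoint, every job can run at once, so $\OPT_0\le mQx$. If $e$ is common, $tmx$ jobs are released in its interval, and a $\gamma$-schedule completes at most $2(1+\gamma)mx$ of them by time $(e+2)x$. So $\OPT_\gamma\ge mx\cdot x^k\ge2cmQx$, and $V$ separates the cases. There are $O(Q^{1+1/k})$ jobs.

(2) Take a constant number $t>4c$ of players, numbered from $0$. For every $e$, player $i$ inserts a batch at time $(e+1)t$ if it holds $e$, and at time $et+i$ otherwise. The last player adds a batch at every integer time in $[Qt,2Qt)$. There are $n=2mQt$ jobs.

If the sets are disjoint, number the batches from $0$ in order of release. Batch $b$ is released at time $b$ or $b+1$. Starting it at $b+1$ gives cost at most $2^kn$.

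If $e$ is common, let $s\in[Qt,2Qt)$ be an integer. Then $m(s+1-et)$ jobs are released in $[(e+1)t,s]$, and at most $m(s+1-(e+1)t)$ of them finish by time $s+1$. So at least $mt$ jobs are present throughout $[Qt,2Qt)$, and the mean flow time is at least $t/2$. By convexity the cost is at least $(t/2)^kn>c2^kn$.

(3) Let $s=\lceil1+\gamma\rceil$. Choose integer constants $W>2c(3s)^k$ and $x\ge W^{1/k}$, and let $T=\lceil(QxW)^{1/k}\rceil$. For each of her elements $e'$, Alice inserts a job of size $1$ and weight $W$ at each time $(e'x+b)T$ with $b=0,\dots,x-1$. Bob, holding $e$, inserts a job of size $3sT$ and weight $1$ at time $exT$.

If Alice does not hold $e$, every job can run at once, and the cost is at most $2(3sT)^k$. Suppose she holds $e$. In a $\gamma$-schedule, Bob's job runs without interruption for at least $3T$ time units. If it starts at or after $(ex+x-1)T$, its flow time is at least $xT$. Otherwise one of Alice's jobs is released during the first $T$ units of its run and waits at least $2T$. In both cases the cost is at least $WT^k>2c(3sT)^k$. There are $O(Q)$ jobs.

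(4) For every $e$, each of two players inserts a batch with due date $2e+1$ if it holds $e$, and $2e+2$ otherwise. If the sets are disjoint, at most $ms$ jobs are due by each integer time $s$, so all can be on time. If $e$ is common, $m(2e+2)$ jobs are due by time $2e+1$, so some job is late.
\end{proof}

\section{Conclusions}

For a fixed number of machines of varying capacity, with preemption, no migration and a small fixed extra capacity, the space needed to estimate $\sum w_jF_j^k$ is $n^{k/(k+1)}$ up to polylogarithmic factors when the data are polynomially bounded. Release dates thus raise the space from the logarithmic size found in \cite{fhz} to about $\sqrt n$ for total flow time, and a one-pass scheme remains possible.

We leave open whether the exponent of the logarithm can be made independent of $m$ and $\epsilon$. It would also be interesting to know whether further passes can produce a nearly optimal schedule in the same space.

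\end{document}
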